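# GRADES Revisited: A Telescoping Proof of Convergence for Lipschitz Service Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—GRADES is a similarity caching policy that moves the stored objects by stochastic gradient steps. Its main guarantee concerns i.i.d. requests and Robbins–Monro learning rates. Almost surely, the gradient of the expected cost vanishes along a subsequence if that cost is $C^2$, and along the whole sequence if it is $C^3$. We give a short proof of both statements, and obtain the stronger conclusion from the weaker hypothesis. The key observation is that the cube of the gradient norm has summable increments, so neither a martingale convergence theorem nor a level-crossing argument is needed. We assume that the cost of a request is uniformly Lipschitz and almost surely differentiable. The original analysis relies on this regularity too, and we show that the guarantee can fail without it.**

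## I. Introduction

A similarity cache may answer a request with a stored object that is only close to the one requested [2], [3]. When objects are embedded in $\mathbb R^d$, choosing what to store becomes a continuous, non-convex optimization problem. The policy GRADES of Sabnis et al. [1] addresses it online: each request moves the nearest stored object by a gradient step, and a radial term pulls back any object that leaves a fixed ball.

The main result of [1], its Theorem IV.2, says that these updates drive the gradient of a sufficiently smooth expected cost to zero. The proof introduces a quartic Lyapunov function and a penalized cost, applies the quasi-martingale convergence theorem twice, and expands the squared gradient norm to second order.

This paper shows that all of these can be dispensed with. Let $a_t$ be the gradient norm and $\eta_t$ the learning rate. The usual descent estimate gives $\sum_t\eta_ta_t^2<\infty$, and $a_t$ changes by $O(\eta_t)$ at each step. The increments of $a_t^2$, the quantity studied in [1], are of order $\eta_ta_t$. They need not be summable, so one must exploit random cancellations. The increments of $a_t^3$ are of order $\eta_ta_t^2$, which is exactly what the descent estimate controls.

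We prove the theorem for every expected cost with a locally Lipschitz gradient, under regularity of the per-request cost that [1] also uses (condition (R) below). We also observe that the global smoothness assumed in [1] holds only in degenerate cases when the cache stores more than one object. Our proof does not exploit this. For truncated squared Euclidean costs and requests with a density, the same argument shows that limit configurations with distinct objects are almost surely critical, for any cache size.

Sect. II reviews earlier proofs, Sect. III fixes the model, Sect. IV states the results, and Sect. V examines the hypotheses. The complete proof of the theorem is in Apps. A–C.

## II. Related Work

The analysis in [1] follows Bottou's quasi-martingale method [4]. For generic stochastic gradient descent, Bertsekas and Tsitsiklis [5] showed that a Lipschitz gradient suffices, so it is known that third derivatives can be avoided. Orabona [6] simplified their argument, and Li and Milzarek [7] gave an abstract version. These proofs combine martingale estimates with an analysis of the intervals on which the gradient is large. They allow unbounded noise, which GRADES does not require and we do not treat. Another approach compares the iterates with the gradient flow [8].

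The simplest earlier argument we know for bounded noise, and the closest to ours, is that of Li and Orabona [9, Thm. 1]. After the descent estimate, they invoke a lemma of Alber, Iusem, and Solodov [10, Prop. 2], [11, Lemma A.5]: if $\alpha_t,\beta_t\ge0$, $\sum\alpha_t=\infty$, $\sum\alpha_t\beta_t<\infty$, and $|\beta_{t+1}-\beta_t|\le K\alpha_t$, then $\beta_t\to0$. This lemma carries the whole passage from a subsequence to the full sequence. It is usually proved by contradiction, by constructing infinitely many crossings between two levels and estimating the contribution of each (see [12] for an alternative proof and quantitative versions). We keep the descent estimate, and replace the lemma and its proof by one inequality.

That inequality has a continuous-time ancestor. Tao's alternative to Barbălat's lemma [13] states that $u\in L^2$ and $u'\in L^\infty$ imply $u(t)\to0$, as one sees by integrating $(u^3)'$; see also [14, Lemma 6]. We use a discrete form of this idea, which we have not seen applied to stochastic gradient descent.

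Finally, GRADES is related to vector quantization and online $k$-means [15], [16]. From that literature, and from majorization-minimization [11], we borrow the device of bounding the cost from above by freezing the assignment of requests to objects.

## III. Problem Definition

We use the model of [1]. The request set $\mathcal X$ and the catalog $\mathcal Z$ are compact subsets of $\mathbb R^d$. Requests $x_1,x_2,\dots$ are i.i.d. in $\mathcal X$, and $\mathbb E_x$ denotes expectation over one request. The dissimilarity cost is $C_d(x,y)=h(\|x-y\|)$, for some norm and some non-negative, non-decreasing $h$. Given a threshold $C_\theta$ and a retrieval cost $C_r\ge0$, the service cost is

$$
C(x,y)=\begin{cases}C_d(x,y),&\text{if } C_d(x,y)\le C_\theta,\\ C_r+\inf_{z\in\mathcal Z}C_d(x,z),&\text{otherwise.}\end{cases}\tag{1}
$$

A cache state is a vector $\mathbf y=(y^{(1)},\dots,y^{(k)})\in(\mathbb R^d)^k$. Let $j=j(x,\mathbf y)$ be an index minimizing $C_d(x,y^{(j)})$, with ties broken by any measurable rule. Set

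$$
C(x,\mathbf y)=C(x,y^{(j)}),\qquad \mathcal C(\mathbf y)=\mathbb E_x[C(x,\mathbf y)]\ge0.
$$

As in [1], fix a ball $\mathcal B=\{y:\|y\|_2\le R\}\supset\mathcal X$ outside which each function $y\mapsto C(x,y)$ is constant. The update is $\mathbf y_{t+1}=\mathbf y_t-\eta_t\mathbf g_t$, where $\mathbf g_t=\mathbf g(x_t,\mathbf y_t)$ and

$$
g^{(i)}(x,\mathbf y)=\begin{cases}\nabla_yC(x,y^{(i)}),&\text{if } y^{(i)}\in\mathcal B\text{ and }i=j(x,\mathbf y),\\ f(\|y^{(i)}\|_2-R)\,\dfrac{y^{(i)}}{\|y^{(i)}\|_2},&\text{if } y^{(i)}\notin\mathcal B,\\ 0,&\text{otherwise.}\end{cases}\tag{2}
$$

Here

$$
f(u)=\frac{2u^3(2+u^2)}{(1+u^2)^2}=2u\left(1-\frac1{(1+u^2)^2}\right),
$$

and we only use that $0\le f(u)\le2u$ for $u\ge0$. The learning rates are deterministic, non-negative, and satisfy

$$
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty.\tag{3}
$$

The initial state $\mathbf y_1$ is arbitrary and fixed. A random one, independent of the subsequent requests, is handled by conditioning.

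**Condition (R).** *There is a constant $M$ such that $y\mapsto C(x,y)$ is $M$-Lipschitz in the Euclidean norm for every $x\in\mathcal X$. For every $y$, the gradient $\nabla_yC(x,y)$ exists for almost every request $x$.*

This asks no more than [1] does. That paper takes $C(x,y)$ to be differentiable everywhere (after its Eq. (3)) with bounded gradient (in its Apps. A and B), and these properties imply (R). They are presented there as facts about the model. We list (R) as a hypothesis because (1) alone implies neither (R) nor the theorem (Sect. V-A).

## IV. A Telescoping Argument

### A. Handling the Radial Term

Once $\eta_t\le1$, an object inside $\mathcal B$ moves by at most $M$, and an object outside cannot increase its norm. Boundedness is therefore a deterministic fact (App. A).

**Lemma IV.1.** *Assume (R) and (3). There are deterministic constants $\rho$ and $G$ such that $\|y_t^{(i)}\|_2\le\rho$ and $\|\mathbf g_t\|_2\le G$ for all $i$ and $t$.*

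The radial term acts only on objects whose position does not affect the cost. It is thus orthogonal to $\nabla\mathcal C$, and no penalized cost is needed (App. B).

**Lemma IV.2.** *Assume (R). If $\mathcal C$ is differentiable at $\mathbf y$, then*

$$
\nabla\mathcal C(\mathbf y)\cdot\mathbb E_x[\mathbf g(x,\mathbf y)]=\|\nabla\mathcal C(\mathbf y)\|_2^2.
$$

### B. Convergence

**Theorem IV.3.** *Assume (R) and (3). If $\mathcal C$ has a locally Lipschitz gradient, in particular if $\mathcal C$ is $C^2$, then*

$$
\lim_{t\to\infty}\nabla\mathcal C(\mathbf y_t)=0\quad\text{a.s.}
$$

The proof is in App. C. The theorem contains both assertions of [1, Thm. IV.2]: the lower limit for $C^2$ costs and the limit for $C^3$ costs. Table I compares the arguments.

**TABLE I: Ingredients of the proofs**

| Step | Original proof [1] | Generic method [9] | This paper |
|---|---|---|---|
| Boundedness | Quartic Lyapunov function, quasi-martingale theorem | Global bounds assumed | Induction on the norm |
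| Radial term | Penalized cost | Not present | Orthogonality |
| $\sum\eta_ta_t^2<\infty$ | Descent estimate | Descent estimate | Descent estimate |
| $a_t\to0$ | Third derivatives, quasi-martingale theorem | Crossing lemma [10] | Inequality (7) |

Condition (R) serves only to bound the sample gradients and to exchange gradient and expectation. The proof in [1] takes both of these steps, so ours applies whenever they are valid.

## V. Discussion of the Hypotheses

Nothing in this section is used to prove Theorem IV.3.

### A. Discontinuous Costs

Condition (R) cannot simply be deleted. Take $d=k=1$, $\mathcal X=\mathcal Z=[-1,1]$, $h(u)=\max(u-1,0)$, $C_\theta=0$, $C_r=1$, and $R=2$. Let requests have a density $\lambda\in C^\infty(\mathbb R)$ supported in $\mathcal X$, with $\lambda(0)>0$. Then $C(x,y)=\mathbb 1_{|x-y|>1}$, and

$$
\mathcal C(y)=1-\int_{y-1}^{y+1}\lambda(x)\,\mathrm dx
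$$

is $C^\infty$. Starting from $y_1=1$, the sample gradients are almost surely zero. The object never moves, although $\mathcal C'(1)=\lambda(0)>0$.

By contrast, the norm-1 and squared Euclidean costs in the experiments of [1] have the form $\min(C_d,C_r)$ and are Lipschitz.

### B. Existence of the Sample Gradients

In both request models of [1], the second part of (R) follows from the first when $\mathcal C$ is differentiable. By continuity, the cost (1) either does not depend on $y$ or equals $\phi(y-x)$ for a single Lipschitz function $\phi$. The set $N$ where $\phi$ is not differentiable is bounded, and it is Lebesgue-null by Rademacher's theorem. This settles the case of a density.

For finitely many requests, with probabilities $\lambda_x>0$, suppose $N\neq\emptyset$. Choose a linear form $\ell$ with a unique maximizer $x_0$ among the requests, by a margin $\gamma>0$. Choose $u\in N$ with $\ell(u)>\sup_N\ell-\gamma$. At $y=x_0+u$, exactly one term of $\mathcal C(y,\dots,y)=\sum_x\lambda_x\phi(y-x)$ is not differentiable, a contradiction. Hence the perturbation of requests suggested in [1] is never needed in this setting.

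### C. Coincident Objects

Global smoothness is a severe hypothesis, both in [1] and in Theorem IV.3. Suppose that $k\ge2$, that $\mathcal C$ is differentiable everywhere, and that the cost (1) is non-decreasing in the distance, as it is under (R). At a state $(y,\dots,y)$, moving one object cannot increase the cost, so all partial gradients vanish. Thus $\mathcal C(y,\dots,y)$ does not depend on $y$. For each $y$, the cost $C(x,y)$ then almost surely equals its maximal value, the one taken outside $\mathcal B$. It follows that $\mathcal C$ is constant.

The singularity at coincident objects is familiar in quantization [15], [16]. Our argument tolerates it, and gives the following analogue of the convergence results in those papers (App. D).

**Proposition V.1.** *Let $C(x,y)=\min(b\|x-y\|_2^2,C_r)$ with $b,C_r>0$, let requests have a density, and assume (3). For any $k$, almost surely, $\mathcal C$ is differentiable with zero gradient at every limit point of $(\mathbf y_t)$ whose $k$ objects are distinct.*

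## VI. Conclusions

For Lipschitz service costs, the convergence theorem for GRADES follows from a deterministic bound, the standard descent estimate, and one telescoping series. The last step uses only that the gradient norm changes by $O(\eta_t)$ per request, so it is available for other stochastic gradient methods with bounded updates and a Lipschitz gradient.

## Appendix A: Proof of Lemma IV.1

*Proof.* Fix $i$ and write $r_t=\|y_t^{(i)}\|_2$. By (2), $\|g_t^{(i)}\|_2\le M+2r_t$. Choose $T$ such that $\eta_t\le1$ for $t\ge T$. Since $r_{t+1}\le r_t+\eta_t(M+2r_t)$, the values $r_1,\dots,r_T$ are bounded by a deterministic $\rho\ge R+M$, which we take common to all $i$.

Let $t\ge T$. If $r_t\le R$, then $r_{t+1}\le R+M$. If $r_t>R$, then $0\le\eta_tf(r_t-R)\le2r_t$, so

$$
r_{t+1}=|r_t-\eta_tf(r_t-R)|\le r_t.
$$

By induction $r_t\le\rho$ for all $t$, and we can take $G=\sqrt k\,(M+2\rho)$. □

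## Appendix B: Proof of Lemma IV.2

*Proof.* Write $j=j(x,\mathbf y)$, and let $\mathbf m(\mathbf y)$ have blocks

$$
m^{(i)}=\mathbb E_x\big[\mathbb 1_{i=j}\,\nabla_yC(x,y^{(i)})\big].
$$

This block equals $\mathbb E_x[g^{(i)}]$ if $y^{(i)}\in\mathcal B$, and is zero otherwise. Hence

$$
\mathbf m(\mathbf y)\cdot\mathbb E_x[\mathbf g(x,\mathbf y)]=\|\mathbf m(\mathbf y)\|_2^2.\tag{4}
$$

It remains to show that $\nabla\mathcal C(\mathbf y)=\mathbf m(\mathbf y)$. As a function of the distance, the cost (1) follows $h$ up to the threshold and is constant afterwards. It is continuous by (R), hence non-decreasing, so $C(x,\mathbf z)=\min_iC(x,z^{(i)})$ for every state $\mathbf z$. Keeping the assignment $j$ while the state moves therefore gives, for any $\mathbf v$ and $s>0$,

$$
\mathcal C(\mathbf y+s\mathbf v)-\mathcal C(\mathbf y)\le\mathbb E_x\big[C(x,y^{(j)}+sv^{(j)})-C(x,y^{(j)})\big].\tag{5}
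$$

Divide by $s$ and let $s\downarrow0$. The quotients inside the expectation are bounded by $M\|\mathbf v\|_2$, so dominated convergence yields $\nabla\mathcal C(\mathbf y)\cdot\mathbf v\le\mathbf m(\mathbf y)\cdot\mathbf v$. Since $\mathbf v$ is arbitrary, the two vectors are equal. □

## Appendix C: Proof of Theorem IV.3

*Proof.* By Lemma IV.1, the trajectory lies in a fixed compact convex set. Let $L$ be a Lipschitz constant of $\nabla\mathcal C$ on that set, and put $a_t=\|\nabla\mathcal C(\mathbf y_t)\|_2$.

*Step 1: descent.* Taylor's inequality gives

$$
\mathcal C(\mathbf y_{t+1})\le\mathcal C(\mathbf y_t)-\eta_t\nabla\mathcal C(\mathbf y_t)\cdot\mathbf g_t+\tfrac12LG^2\eta_t^2.
$$

As $x_t$ is independent of $\mathbf y_t$, Lemma IV.2 gives $\mathbb E[\nabla\mathcal C(\mathbf y_t)\cdot\mathbf g_t]=\mathbb E[a_t^2]$. Taking expectations, summing, and using $\mathcal C\ge0$, we obtain

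$$
\mathbb E\Big[\sum_t\eta_ta_t^2\Big]\le\mathcal C(\mathbf y_1)+\tfrac12LG^2\sum_t\eta_t^2<\infty.\tag{6}
$$

Thus $\sum_t\eta_ta_t^2<\infty$ almost surely. Fix a trajectory on which this holds.

*Step 2: telescoping.* With $K=LG$ we have $|a_{t+1}-a_t|\le K\eta_t$. By the mean value theorem,

$$
|a_{t+1}^3-a_t^3|\le3K\eta_t(a_t+K\eta_t)^2\le6K\eta_ta_t^2+6K^3\eta_t^3.\tag{7}
$$

The right-hand side is summable, so $a_t^3$ converges. Its limit is zero, because $\sum_t\eta_ta_t^2<\infty$ while $\sum_t\eta_t=\infty$. □

## Appendix D: Proof of Proposition V.1

*Proof.* Condition (R) holds, and with it Lemma IV.1, (4), and (5). Expanding the branch of the minimum that is active at $y$ shows that

$$
C(x,y+v)\le C(x,y)+\nabla_yC(x,y)\cdot v+b\|v\|_2^2
$$

whenever the gradient exists. By (5),

$$
\mathcal C(\mathbf y+\mathbf v)\le\mathcal C(\mathbf y)+\mathbf m(\mathbf y)\cdot\mathbf v+b\|\mathbf v\|_2^2.
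$$

Using this inequality and (4), Step 1 of App. C gives $\sum_t\eta_t\|\mathbf m(\mathbf y_t)\|_2^2<\infty$ almost surely.

Consider the Pasch–Hausdorff envelope [17, Ch. 9]

$$
a(\mathbf y)=\inf_{\mathbf z}\big\{\|\mathbf m(\mathbf z)\|_2+\|\mathbf z-\mathbf y\|_2\big\}.
$$

It is 1-Lipschitz by the triangle inequality, and $0\le a\le\|\mathbf m\|_2$. Step 2 thus applies to $a_t=a(\mathbf y_t)$ with $K=G$. Almost surely, then, $a(\mathbf y^*)=0$ at every limit point $\mathbf y^*$. This means that $\mathbf m(\mathbf z_n)\to0$ along some sequence $\mathbf z_n\to\mathbf y^*$.

Suppose the objects of $\mathbf y^*$ are distinct. For $x$ outside finitely many hyperplanes and spheres, $j(x,\cdot)$ is constant and $C(x,\cdot)$ is smooth near $\mathbf y^*$. The excluded requests have probability zero. By dominated convergence, $\mathbf m$ is continuous at $\mathbf y^*$, and $\mathcal C$ is differentiable there with gradient $\mathbf m(\mathbf y^*)=\lim_n\mathbf m(\mathbf z_n)=0$. □

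## References

[1] A. Sabnis, T. Si Salem, G. Neglia, M. Garetto, E. Leonardi, and R. K. Sitaraman. GRADES: Gradient descent for similarity caching. In *IEEE INFOCOM*, 2021. Journal version: *IEEE/ACM Trans. Netw.*, 31(1):30–41, 2023. Our statements about [1] refer to the conference version.

[2] F. Falchi, C. Lucchese, S. Orlando, R. Perego, and F. Rabitti. A metric cache for similarity search. In *LSDS-IR*, pages 43–50, 2008.

[3] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, and S. Vassilvitskii. Nearest-neighbor caching for content-match applications. In *WWW*, pages 441–450, 2009.

[4] L. Bottou. On-line learning and stochastic approximations. In *On-line Learning in Neural Networks*, pages 9–42. Cambridge University Press, 1998.

[5] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3):627–642, 2000.

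[6] F. Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.

[7] X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. In *NeurIPS*, 2022. arXiv:2206.03907.

[8] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. In *NeurIPS*, 2020. arXiv:2006.11144.

[9] X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. In *AISTATS*, 2019. arXiv:1805.08114.

[10] Ya. I. Alber, A. N. Iusem, and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.*, 81:23–35, 1998.

[11] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. In *NIPS*, 2013. arXiv:1306.4650.

[12] M. Neri and T. Powell. A computational study of a class of recursive inequalities. arXiv:2207.14559, 2023.

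[13] G. Tao. A simple alternative to the Barbălat lemma. *IEEE Trans. Automat. Control*, 42(5):698, 1997.

[14] B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. arXiv:1411.1611, 2014.

[15] G. Pagès. A space quantization method for numerical integration. *J. Comput. Appl. Math.*, 89:1–38, 1998.

[16] S. Dasgupta, G. Mahajan, and G. So. Convergence of online $k$-means. arXiv:2202.10640, 2022.

[17] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
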